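# On the Huber-Strassen Theorem for Pseudo-Capacities

Claude

*Autonomous unpublished manuscript*

**Summary.** Buja showed that every Polish space carries a compact metrizable topology with the same Borel sets, in which all pseudo-capacities are 2-alternating capacities. We give a short direct construction of such a topology, in place of his appeal to the Kuratowski isomorphism theorem. By a separate argument, we also show that any two pseudo-capacities on an arbitrary measurable space have a least favorable pair of probability measures.

## 1. Introduction

In robust testing, a hypothesis is often given by an upper bound $w$: it consists of all probability measures $Q$ with $Q(A)\le w(A)$ for measurable $A$, in short $Q\le w$. For the contamination and total variation neighborhoods of a probability measure $P$, which go back to Huber [7], the bound has the form

$$w(A)=((1-\varepsilon)P(A)+\varepsilon+\delta)\wedge 1\quad\text{for }A\ne\emptyset,\qquad w(\emptyset)=0.$$

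Huber and Strassen [8] found least favorable pairs whenever both bounds are *2-alternating capacities*, that is, functions on the Borel sets of a Polish space $Y$ with

(a) $w(\emptyset)=0$ and $w(Y)=1$,

(b) $w(A)\le w(B)$ if $A\subset B$,

(c) $w(A_n)\uparrow w(A)$ if $A_n\uparrow A$,

(d) $w(F_n)\downarrow w(F)$ if $F_n\downarrow F$ and the $F_n$ are closed,

(e) $w(A\cup B)+w(A\cap B)\le w(A)+w(B)$.

If $\varepsilon+\delta>0$ and $Y$ is not compact, the bound displayed above violates (d). Buja [3] therefore introduced *pseudo-capacities*, for which (d) is replaced by

(d′) $w(A_n)\downarrow w(A)$ if $A_n\downarrow A\neq\emptyset$ and the $A_n$ are measurable.

His main result is that a change of topology, leaving the Borel sets intact, turns all pseudo-capacities into capacities.

The work in his proof is done by the Kuratowski isomorphism theorem. The shortest proof of that theorem known to us, due to Rao and Srivastava [12], embeds $Y$ as a Borel set in the Hilbert cube, identifies the cube measurably with the Cantor space, finds a Cantor set inside an uncountable $Y$, and applies a measurable Schröder-Bernstein theorem. The construction in Sect. 2 needs none of these four steps, and it treats all infinite spaces alike. It consists of one recursive definition, one Cauchy sequence, and a change on a countable set. The saving comes from accepting whatever compact space the recursion produces, instead of aiming at a prescribed one.

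Section 3 draws the statistical consequences. Section 4, which does not use Sect. 2, takes up the question that closes [3]: can the Huber-Strassen theorem for pseudo-capacities be proved with no topology on $Y$? We show that it can.

## 2. The Main Construction

We code each point by the first available sequence of neighborhoods shrinking to it. This is a variant of the classical coding of a Polish space by a closed set of integer sequences ([9], Theorem 7.9). Compactifying by finite sequences and absorbing a countable set are also familiar devices, and the last paragraph of the proof is Buja's. No result from these sources is assumed.

**Proposition.** *Every Polish space $Y$ has a compact metrizable topology with the same Borel sets as the given one. In this topology, every pseudo-capacity is a 2-alternating capacity.*

*Proof.* A finite space is already compact, so let $Y$ be infinite. Fix a complete metric, put $U_0=Y$, and let $U_1,U_2,\dots$ run through a countable base, each member occurring infinitely often. For $y\in Y$ put $n_0(y)=0$, and let $n_k(y)$ be the least $n>n_{k-1}(y)$ such that

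$$y\in U_n,\qquad \overline{U_n}\subset U_{n_{k-1}(y)},\qquad \operatorname{diam}U_n\le 1/k. \tag{1}$$

Such an $n$ exists because $U_{n_{k-1}(y)}$ is an open neighborhood of $y$. Regard

$$S(y)=\{n_1(y),n_2(y),\dots\}$$

as a point of the compact metrizable space $2^{\mathbb N}$ of all subsets of $\mathbb N=\{1,2,\dots\}$, and let $K$ be the closure of $S(Y)$.

*The map $S$ is a Borel isomorphism onto $S(Y)$.* It is injective because the sets $U_{n_k(y)}$ shrink to $y$. Once $n_{k-1}(y)$ is given, $n_k(y)$ selects the first set containing $y$ from a fixed list of open sets. By induction the $n_k$ are Borel functions, so the sets $E_n=\{y\mid n\in S(y)\}\subset U_n$ are Borel. They also generate the Borel algebra, since an open set $G$ is the union of those $E_n$ for which $U_n\subset G$.

*Every infinite set $T\in K$ belongs to $S(Y)$.* Write $T=\{t_1<t_2<\cdots\}$ and $t_0=0$. As $T$ lies in the closure of $S(Y)$, there are points $y_j$ with $n_k(y_j)=t_k$ for $k\le j$. By (1), they form a Cauchy sequence, whose limit $y$ lies in $\overline{U_{t_{k+1}}}\subset U_{t_k}$ for every $k$. Suppose that $n_{k-1}(y)=t_{k-1}$. At step $k$, the points $y$ and $y_j$, $j\ge k$, then select from the same list. Since $y\in U_{t_k}$, we have $n_k(y)\le t_k$. Since the open set $U_{n_k(y)}$ contains $y_j$ for large $j$, we also have $t_k=n_k(y_j)\le n_k(y)$. By induction, $S(y)=T$.

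Thus $R=K\setminus S(Y)$ consists of finite subsets of $\mathbb N$ and is countable. Choose a countably infinite $D\subset Y$, and redefine $S$ on $D$ so that it maps $D$ bijectively onto $S(D)\cup R$. Countable sets are Borel in both spaces, so the new map is a Borel isomorphism of $Y$ onto $K$. Use it to pull back the topology of $K$.

Finally, let $w$ be a pseudo-capacity, and let $F_n\downarrow F$ be closed in the new topology. If $F\ne\emptyset$, then (d′) gives $w(F_n)\downarrow w(F)$. If $F=\emptyset$, compactness makes some $F_n$ empty. Hence (d) holds. □

Compactness is forced by the problem: the pseudo-capacity which equals $1$ on all non-empty sets satisfies (d) in a metrizable topology only if that topology is compact.

## 3. The Consequences for Special Capacities

Given bounds $w_0,w_1$, we call probability measures $Q_0\le w_0$ and $Q_1\le w_1$ a *least favorable pair* if some version $\pi:Y\to[0,\infty]$ of $dQ_1/dQ_0$ satisfies

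$$Q_0(\pi>t)=w_0(\pi>t),\qquad Q_1(\pi\le t)=w_1(\pi\le t)\qquad\text{for all }0\le t<\infty. \tag{2}$$

Each test with rejection region $\{\pi>t\}$ then has its largest error probabilities at $Q_0$ and $Q_1$. The Huber-Strassen theorem ([8], Theorem 4.1) provides such a pair for any two 2-alternating capacities on a Polish space. As (2) involves only measurable sets, Sect. 2 extends this to pseudo-capacities on a Polish space, which is the conclusion reached in [3].

The principal examples are the special capacities of Bednarski [2] and Buja (see [3], Sect. 3). We include the verification of their observation.

**Proposition.** *Let $P$ be a probability measure on a measurable space, and let $g:[0,1]\to[0,1]$ be concave and continuous with $g(1)=1$. Then $w(A)=g(P(A))$ for $A\neq\emptyset$, $w(\emptyset)=0$, defines a pseudo-capacity.*

*Proof.* Being concave and maximal at $1$, the function $g$ is non-decreasing. Together with continuity, this gives (a), (b), (c), and (d′). Comparing increments of $g$ over two intervals of length $P(B\setminus A)$, we get

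$$g(P(A\cup B))-g(P(A))\le g(P(B))-g(P(A\cap B)).$$

This implies (e) for non-empty $A$ and $B$, since $w(A\cap B)\le g(P(A\cap B))$. If $A$ or $B$ is empty, (e) is an identity. □

The neighborhoods of Sect. 1 correspond to $g(x)=((1-\varepsilon)x+\varepsilon+\delta)\wedge1$.

## 4. The Argument Without Topology

We now prove the statistical conclusion directly, without assuming the Huber-Strassen theorem.

**Theorem.** *Any two pseudo-capacities $w_0,w_1$ on an arbitrary measurable space have a least favorable pair.*

We use two classical tools.

- For $w$ satisfying (a), (b), and (e), the Choquet integral
$$\int u\,dw=\int_0^\infty w(u>s)\,ds+\int_{-\infty}^0(w(u>s)-1)\,ds$$
is monotone and sublinear on the bounded measurable functions ([4]; [5], Chaps. 5, 6). For a finitely additive probability it is the usual integral.
- If $p$ is sublinear on a real vector space and $C$ is a non-empty convex subset, there is a linear $L\le p$ with $\inf_C L=\inf_C p$. This is the Mazur-Orlicz form of the Hahn-Banach theorem [11].

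The idea is to find a saddle point for quadratic loss, a game studied by Grünwald and Dawid [6]. Step 1 applies the lattice argument of [8], Sect. 3, to functions instead of sets; the link between quadratic problems and level sets is well known in submodular optimization [1]. Step 2 yields a finitely additive pair. Such pairs appear in general testing problems, where they cannot always be avoided [10]. Steps 3 and 4 show that (d′) does avoid them.

*Proof. Step 1: a minimizer.* For measurable $\varphi:Y\to[0,1]$ put

$$J(\varphi)=\int\varphi^2dw_0+\int(1-\varphi)^2dw_1=\int_0^1\big[2s\,w_0(\varphi>s)+2(1-s)\,w_1(\varphi<s)\big]\,ds,$$

and let $m=\inf J$. Conditions (b) and (c) give $w_i(\liminf A_n)\le\liminf w_i(A_n)$. By Fatou's lemma, $J(\varphi)\le\liminf J(\varphi_n)$ whenever $\varphi_n\to\varphi$ pointwise. Condition (e) gives $J(\varphi\vee\psi)+J(\varphi\wedge\psi)\le J(\varphi)+J(\psi)$, and hence

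$$J(\varphi\vee\psi)-m\le (J(\varphi)-m)+(J(\psi)-m).$$

Choose $\varphi_n$ with $J(\varphi_n)\le m+2^{-n}$. Then $J(\sup_{k\ge n}\varphi_k)\le m+2^{1-n}$, so $f=\limsup\varphi_n$ satisfies $J(f)=m$.

*Step 2: a finitely additive pair.* On pairs of bounded measurable functions, let $p(u,v)=\int u\,dw_0+\int v\,dw_1$. Let $C$ be the convex set of pairs with $u\ge\varphi^2$ and $v\ge(1-\varphi)^2$ for some bounded measurable $\varphi$. Truncating $\varphi$ to $[0,1]$ increases neither square, so $\inf_Cp=m$.

The Mazur-Orlicz theorem supplies a linear functional $L(u,v)=L_0u+L_1v\le p(u,v)$ which is at least $m$ on $C$. From $L_iu\le\int u\,dw_i$ we see that $L_i$ is positive and $L_i1=1$. Thus $L_i$ is integration against a finitely additive probability $Q_i\le w_i$, and

$$\int\varphi^2dQ_0+\int(1-\varphi)^2dQ_1\ge m$$

for all bounded measurable $\varphi$. At $\varphi=f$ the left side is at most $J(f)=m$, so equality holds there. Taking $\varphi=f+\eta1_A$ and differentiating at $\eta=0$, we obtain

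$$\int_Af\,dQ_0=\int_A(1-f)\,dQ_1\qquad\text{for all measurable }A. \tag{3}$$

Comparing the integrands in the level set formula for $J(f)$, we also obtain

$$Q_0(f>s)=w_0(f>s),\qquad Q_1(f<s)=w_1(f<s)\qquad\text{for almost all }s\in(0,1). \tag{4}$$

*Step 3: $f$ is not constant.* Choose $s$ satisfying (4) with $\inf f<s<\sup f$. The sets $A_0=\{f>s\}$ and $A_1=\{f<s\}$ are disjoint and non-empty. If $B_n\downarrow\emptyset$, then (4) and (d′) give

$$Q_i(B_n\setminus A_i)\le w_i(A_i\cup B_n)-w_i(A_i)\to0\qquad(i=0,1).$$

By (3), we have $(1-s)Q_1\le sQ_0$ on subsets of $A_0^c$, and $sQ_0\le(1-s)Q_1$ on subsets of $A_1^c$. Hence $Q_0+Q_1$ tends to $0$ on both $B_n\setminus A_0$ and $B_n\setminus A_1$, which together cover $B_n$. So $Q_0$ and $Q_1$ are countably additive.

Now (3) says that $f=dQ_1/d(Q_0+Q_1)$, so $\pi=f/(1-f)$ is a version of $dQ_1/dQ_0$. Given $r\in[0,1)$, let $s\downarrow r$ through values satisfying (4). By (c) and (b),

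$$Q_0(f>r)=\lim w_0(f>s)=w_0(f>r),\qquad Q_1(f\le r)=\lim w_1(f<s)\ge w_1(f\le r).$$

Since $Q_1\le w_1$, this is (2) with $t=r/(1-r)$.

*Step 4: $f$ is constant.* Here (3) forces $f=1/2$ and $Q_0=Q_1=:Q$. It suffices to find one probability measure $Q'$ below both $w_0$ and $w_1$, for then $(Q',Q')$ satisfies (2) with $\pi\equiv1$. Put

$$\mu(A)=\inf\Big\{\sum_nQ(B_n)\;\Big|\;(B_n)\text{ a countable measurable partition of }A\Big\}.$$

This is the countably additive part of $Q$ (cf. [13]). Joining partitions shows that $\mu$ is countably subadditive on disjoint sets, and splitting them shows that it is superadditive. So $\mu$ is a measure, and $\mu\le Q$.

Fix $y\in Y$ and place the missing mass there: $Q'=\mu+(1-\mu(Y))\delta_y$. If $y\notin A$, then $Q'(A)\le Q(A)\le w_i(A)$. If $y\in A$ and $(B_n)$ partitions $A^c$, the sets $C_n=Y\setminus(B_1\cup\dots\cup B_n)$ decrease to $A\ne\emptyset$. By (d′),

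$$1-\sum_nQ(B_n)=\lim Q(C_n)\le\lim w_i(C_n)=w_i(A).$$

Taking the supremum over partitions gives $Q'(A)=1-\mu(A^c)\le w_i(A)$. □

Huber and Strassen begin with a function whose level sets minimize $t\,w_0(A)+w_1(A^c)$, and fit the pair to it. This form of their result follows as well. For $t>0$ and measurable $A$, the Neyman-Pearson lemma and (2) give

$$t\,w_0(A)+w_1(A^c)\ge tQ_0(A)+Q_1(A^c)\ge t\,w_0(\pi>t)+w_1(\pi\le t).$$

So the sets $\{\pi>t\}$ are minimizers. If $\pi':Y\to[0,\infty]$ is any measurable function with this property for all $t>0$, both inequalities become equalities at $A=\{\pi'>t\}$. The first equality gives (2) for $\pi'$, the case $t=0$ following by a limit as in Step 3. The second, taken at rational $t$, gives $\pi'=\pi$ almost everywhere for $Q_0+Q_1$.

For two hypotheses, then, the sample space needs no topology. We make no such claim for the problems with more than two hypotheses mentioned in [3], Sect. 3. For those, the construction of Sect. 2 provides the change of topology that is used there.
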